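# Estimating a Known Range Can Restore Consistency: Weighted Composite Likelihood for Matérn Fields on a Fixed Domain

Claude

*Autonomous unpublished manuscript*

In this article, we ask whether the weighted composite likelihood based on pairwise differences benefits from knowledge of the range. We consider the microergodic parameter of a Gaussian Matérn field with known smoothness $\nu$, observed without error in a cube of dimension $d=2$ or $3$. With the range fixed at its true value, the estimator is inconsistent for $\nu>1$, for every deterministic design and choice of nonnegative weights. Estimating the range without restriction changes this. On a regular grid, with a cutoff fixed in grid steps and covering at least two distances, the estimator is then consistent if and only if $\nu<3/2$. If only pairs issuing from interior sites are used, it is consistent if and only if $\nu\le2$, and it is asymptotically normal at the root-$n$ rate for $1\le\nu<2-d/4$. For the exponential model on a planar grid, the estimated range is infinite with limiting probability one half, and the rate of convergence depends on whether this happens.

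KEY WORDS: Composite likelihood; Edge effects; Fixed-domain asymptotics; Microergodic parameter; Nuisance parameter.

## 1. INTRODUCTION

Composite likelihood (CL) is a standard way to fit covariance models when the Gaussian likelihood is too expensive. Curriero and Lele (1999) built a CL from the differences between pairs of observations. Bevilacqua, Gaetan, Mateu, and Porcu (2012), hereafter BGMP, added nonnegative weights, recommended a distance cutoff, and proved consistency and asymptotic normality on increasing domains. They examined the efficiency of this weighted composite likelihood (WCL) both with one covariance parameter known and with all parameters estimated. We ask which of these two situations is better for the method when the data are dense relative to the range.

For the full likelihood the distinction is immaterial. In the Matérn model with known smoothness on a bounded domain of dimension at most three, only one combination of variance and range, the microergodic parameter, can be estimated consistently (Zhang 2004). Its maximum likelihood estimator has the same limit law whether the range is fixed or estimated over a bounded interval (Kaufman and Shaby 2013). Castruccio (2026) gives a general efficiency theory.

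Less is known about CL on a fixed domain. Lahiri (1996) showed that least squares variogram estimators can be inconsistent. The closest work is Bachoc, Bevilacqua, and Velandia (2019), on marginal and conditional pairwise likelihoods for the exponential model on the line. They found that consistency can depend on the parameter set, gave an inconsistency result for a variance parameter with known correlation, and raised the extension to other models and higher dimensions.

Estimating a known nuisance parameter can reduce an asymptotic variance. Henmi and Eguchi (2004) explain this for estimating functions, and Xu, Reid, and Xu (2016) give CL examples in which both estimators are root-$n$ consistent. In Monte Carlo integration, estimating a known sampling density can improve the rate (Delyon and Portier 2016). We show that for the WCL it can turn an inconsistent estimator into a root-$n$ consistent one, and we find the exact limits of consistency. We know of no earlier CL result of this kind.

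The explanation involves quadratic variations. Those of first differences behave poorly for smooth fields (Guyon and León 1989), and higher-order increments are the established remedy (Istas and Lang 1997; Kent and Wood 1997; Chan and Wood 2000; Anderes 2010). Our variance calculations follow that literature. The new observation is that maximizing the WCL over the range forms second-order increments implicitly, although the criterion contains only first differences.

Section 2 defines the estimators and Section 3 states their asymptotic properties. Section 4 treats the planar case and Section 5 concludes. Proofs are in the Appendices.

## 2. WCL ESTIMATION

Let $Z$ be a stationary Gaussian field on $\mathbb R^d$ with semivariogram $\gamma(h;c,a)=c\,g_a(\|h\|)$, where

$$
g_a(r)=\int_0^\infty\bigl(1-e^{-r^2/(4v)}\bigr)v^{\nu-1}e^{-a^2v}\,dv. \tag{1}
$$

This is the Matérn model with smoothness $\nu$, range $1/a$, and variance $\sigma^2=c\,\Gamma(\nu)a^{-2\nu}$. The microergodic parameter is $c$. The value $\nu=1/2$ gives the exponential model and $\nu=1$ gives Whittle's model. The WCL estimator minimizes

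$$
\sum_{s,s'}w_{ss'}\left\{\log\gamma(s-s';c,a)+\frac{(Z(s)-Z(s'))^2}{2\gamma(s-s';c,a)}\right\}, \tag{2}
$$

where the sum is over pairs of distinct sites and the weights are deterministic, nonnegative, and not all zero.

The true parameters are $c_0,a_0\in(0,\infty)$. We write $\tilde c$ for the minimizer with $a=a_0$, and $(\hat c,\hat a)$ for the joint minimizer.

## 3. ASYMPTOTIC PROPERTIES OF THE WCL ESTIMATOR

### 3.1 Setup

Throughout, $d\in\{2,3\}$. The smoothness is known except in Section 3.5. For the joint estimator we assume the following.

- (C1) The sites are the $n=m^d$ points of $\{(i-\tfrac12)\delta:1\le i\le m\}^d$, where $\delta=1/m\to0$.
- (C2) The pairs have the form $(s,s+\delta h)$ and unit weight, with $h$ in $\mathcal M=\{h\in\mathbb Z^d:0<\|h\|\le R\}$. The cutoff $R\ge\sqrt2$ is fixed.
- (C3) No bounds are imposed on $c>0$ or on the range.

BGMP consider two versions of this criterion, their (16) and (17). The *all-pairs* version uses every such pair in the grid. The *interior* version uses only those $s$ for which all the points $s+\delta h$, $h\in\mathcal M$, are in the grid. We index the versions by

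$$
k=3\ \text{(all pairs)},\qquad k=4\ \text{(interior)},
$$

because these numbers appear in the rates. For $k=2,3,4$, put

$$
\varepsilon_k=\begin{cases}(\log n/n)^{1/2}&\text{if $k$ is even and }\nu=k/2-d/4,\\ n^{-1/2}+\delta^{k-2\nu}&\text{otherwise.}\end{cases}
$$

Let $1=r_1<\dots<r_J$ be the lengths in $\mathcal M$, and let $\mathcal M_j$ be the shell of lags of length $r_j$. We identify a function of $r$ with the vector of its values at $r_1,\dots,r_J$. Let $W_j$ be the proportion of the pairs that belong to shell $j$. Let $y_j$ be $\delta^{-2\nu}$ times the empirical semivariogram of those pairs. Since $g_a(\delta r)=\delta^{2\nu}g_{a\delta}(r)$, minimizing (2) amounts to minimizing

$$
D(y,\mu)=\sum_jW_j\left(\frac{y_j}{\mu_j}-1-\log\frac{y_j}{\mu_j}\right),\qquad \mu=c\,g_t,\quad t=a\delta. \tag{3}
$$

The shape $z_t=g_t/g_t(1)$ extends continuously to $[0,\infty]$, with $z_0(r)=r^{2\min(\nu,1)}$ and $z_\infty=1$. In (C3) we admit these two limiting shapes, so a global minimizer exists, and we take any measurable one. The event $\hat a=0$ means an infinite estimated range. If $\nu<1$, then $g_0$ is finite and $\hat c$ keeps its meaning on that event. If $\nu\ge1$, we give $\hat c$ its limiting value $0$ there. We set $\hat c=\infty$ when $\hat a=\infty$.

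Finally, put $q(r)=r^2$ and

$$
p(r)=\begin{cases}-\Gamma(-\nu)(r/2)^{2\nu},&\nu<2,\ \nu\ne1,\\ -\tfrac12r^2\log r,&\nu=1,\\ -r^4/16,&\nu=2,\\ -\Gamma(\nu-2)r^4/32,&\nu>2.\end{cases}
$$

Give $\mathbb R^J$ the inner product $\langle f,f'\rangle=\sum_jW_jf_jf'_j/z_0(r_j)^2$. Define $\ell$, $\ell^*$, and $\Pi$ by the least squares decomposition

$$
f=\ell(f)\,p+\ell^*(f)\,q+\Pi f,\qquad \Pi f\perp p,q. \tag{4}
$$

### 3.2 Consistency

We begin with an elementary benchmark for the known range. It does not need (C1)–(C3).

**Proposition 1.** There is a constant $C=C(d,\nu,a_0)$ such that, for every finite design in $[0,1]^d$ with minimum spacing $\delta$, all weights in (2), and all $x>0$,

$$
P\left\{|\tilde c/c_0-1|\le x\,\delta^2/g_{a_0}(\delta)\right\}\le C\sqrt x.
$$

In particular, if $\nu>1$, then $\tilde c$ is inconsistent for every sequence of designs and weights.

For small $\delta$, the ratio $\delta^2/g_{a_0}(\delta)$ has order $\delta^{2-2\nu}$ if $\nu<1$, order $1/\log(1/\delta)$ if $\nu=1$, and order one if $\nu>1$.

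For $\nu>1$ the field has continuously differentiable paths, and we define

$$
T=\frac{\int_{[0,1]^d}\|\nabla Z(s)\|^2\,ds}{E\|\nabla Z(0)\|^2}.
$$

This variable is almost surely positive. The next proposition is our main result.

**Proposition 2.** Assume (C1)–(C3).

(a) The all-pairs estimator $\hat c$ converges in probability to $c_0$ if and only if $\nu<3/2$.

(b) The interior estimator $\hat c$ converges in probability to $c_0$ if and only if $\nu\le2$.

(c) In the consistent cases with $\nu>1$, we have $\hat a\to a_0T^{-1/(2\nu-2)}$ in probability.

**Remarks:**

1. At short lags, the main error of the empirical semivariogram is a random multiple of $r^2$. A change of range at fixed $c$ moves the model in the same direction. Part (c) shows the estimated range absorbing this error, which a fixed range passes on to $\tilde c$.
2. BGMP note that the edge effect separating their two criteria is negligible on increasing domains. On a fixed domain it decides consistency for $3/2\le\nu\le2$, an interval that includes the popular value $3/2$.

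### 3.3 Rates and Asymptotic Normality

For the interior criterion, $\ell(f)=\sum_j\ell_jf_j$ does not depend on $n$. Define

$$
\psi(\omega)=\sum_j\frac{\ell_j}{|\mathcal M_j|}\sum_{h\in\mathcal M_j}(1-\cos h'\omega),\qquad F(\omega)=\sum_{x\in\mathbb Z^d}\|\omega+2\pi x\|^{-2\nu-d}.
$$

**Proposition 3.** Assume (C1)–(C3) and $1\le\nu<k/2$.

(a) We have $\hat c-c_0=O_P(\varepsilon_k)$.

(b) If $k=4$ and $\nu<2-d/4$, then $\hat c=\ell(y)+o_P(n^{-1/2})$ and

$$
\sqrt n\,(\hat c/c_0-1)\xrightarrow{d}\mathcal N(0,V),\qquad V=2(2\pi)^d\frac{\int\psi^2F^2}{\left(\int\psi F\right)^2}<\infty,
$$

where the integrals are over $[-\pi,\pi]^d$.

(c) If $\nu>k/2-d/4$, the rate in (a) cannot be improved: $(\hat c-c_0)/\varepsilon_k$ does not tend to zero in probability along any subsequence.

**Remark.** The variance $V$ depends only on $d$, $\nu$, and $R$. Confidence intervals in case (b) therefore need no subsampling.

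### 3.4 Rough Fields

For $\nu<1$, increasing the range can add only a bounded multiple of $r^2$ to the semivariogram. The data may call for more, and this makes the rate of convergence random.

**Proposition 4.** Assume (C1)–(C3) and $1-d/4\le\nu<1$. For either criterion:

(a) $P(\hat a=0)$ is asymptotically bounded away from $0$ and $1$, and it tends to $1/2$ if $\nu=1-d/4$.

(b) Given $\hat a>0$, we have $\hat c-c_0=O_P(\varepsilon_k)$, where $\varepsilon_k=o(\varepsilon_2)$.

(c) Given $\hat a=0$, the ratio $(\hat c-c_0)/\varepsilon_2$ is bounded away from $0$ and $\infty$ in probability. With the same weights, $|\tilde c-c_0|/\varepsilon_2$ has this property unconditionally.

**Remark.** The proposition covers the exponential model in both dimensions. Its proof also shows that $\ell(y)-c_0=O_P(\varepsilon_k)$ unconditionally. Reporting $\ell(y)$ whenever the fitted range is infinite therefore removes the slow case.

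### 3.5 Unknown Smoothness

Every semivariogram (1) with $\nu>1$ is quadratic to first order at the origin. The WCL can nevertheless recover the smoothness.

**Proposition 5.** Assume (C1)–(C3) with $R\ge2$. Minimize (2) also over $\nu$ in a compact interval $I\subset(0,2)$ containing the true value $\nu_0$, where $1<\nu_0<k/2$. Then, with $\varepsilon_k$ evaluated at $\nu_0$,

$$
\hat\nu-\nu_0=O_P(\varepsilon_k),\qquad \hat c-c_0=O_P(\varepsilon_k\log n).
$$

## 4. THE PLANAR CASE

Table 1 collects the results for $d=2$ and known $\nu\ge1$.

*Table 1. Error in estimating $c$ on a planar grid. The first column holds for all weights. The rates in the other columns are upper bounds under (C1)–(C3).*

| Smoothness | Range known | Range estimated, all pairs | Range estimated, interior |
|---|---|---|---|
| $\nu=1$ | at least $1/\log n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1<\nu<3/2$ | inconsistent | $n^{\nu-3/2}$ | $n^{-1/2}$ |
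| $\nu=3/2$ | inconsistent | inconsistent | $(\log n/n)^{1/2}$ |
| $3/2<\nu<2$ | inconsistent | inconsistent | $n^{\nu-2}$ |
| $\nu=2$ | inconsistent | inconsistent | consistent |
| $\nu>2$ | inconsistent | inconsistent | inconsistent |

To see the mechanism, take Whittle's model and the eight nearest neighbors, so that $\ell(y)=2(2y_1-y_2)/\log2$. If $Z_1,\dots,Z_4$ are the values around a grid cell and $Z_5=Z_1$, then

$$
\sum_{i=1}^4(Z_i-Z_{i+1})^2-(Z_1-Z_3)^2-(Z_2-Z_4)^2=(Z_1-Z_2+Z_3-Z_4)^2.
$$

Up to edge terms, $\ell(y)$ is thus a quadratic variation of the square increments used by Chan and Wood (2000). The diagonals receive a negative coefficient. Nonnegative weights cannot produce this sign when the range is known, but maximization over the range does.

## 5. CONCLUSIONS

For densely sampled Matérn fields, fixing the range can destroy the consistency of the WCL estimator, even when the fixed value is correct. Leaving the range free and using the interior criterion gives consistency up to $\nu=2$, at $O(n)$ cost.

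Our positive results use an isotropic model without nugget, a regular grid, and a fixed cutoff. They do not cover irregular designs, other pairwise likelihoods, or the weighted composite score of BGMP. We have not shown that the logarithm at $\nu=2-d/4$ is necessary, and we have identified the limit law of $\hat c$ only in Proposition 3(b).

## APPENDIX A: PROOF OF PROPOSITION 1

In the Appendices, $C$ denotes a deterministic constant that may change from line to line.

By (1), the spectral density of $Z$ is $c_0\pi^{-d/2}\Gamma(\nu+d/2)(a_0^2+\|\omega\|^2)^{-\nu-d/2}$. Every $\varphi\in C_c^\infty(\mathbb R^d)$ therefore belongs to its Cameron–Martin space. We use two standard consequences (Bogachev 1998, chap. 2). There is a variable $Y$ in the Gaussian space of $Z$ with $\operatorname{cov}(Y,Z(s))=\varphi(s)$. Also, the laws of $Z+\varphi$ and $Z$ are equivalent.

By scaling, assume $c_0=1$ and $\sum w_{ss'}=1$. Then $\tilde c=\sum w_{ss'}U_{ss'}^2$, where $U_{ss'}$ is the standardized difference. Hence $\tilde c=\sum_l\omega_l\zeta_l^2$, where the $\zeta_l$ are independent standard normals and $\omega_1\ge\omega_2\ge\dots\ge0$ are the eigenvalues of $\sum w_{ss'}U_{ss'}\otimes U_{ss'}$.

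Choose $Y_i$ with $\operatorname{cov}(Y_i,Z(s))=s_i$ on the cube. By (1), $g_a(r)/r^2$ is strictly decreasing in $r$, so

$$
\omega_1\sum_{i=1}^d\operatorname{var}Y_i\ \ge\ \sum_i\sum w_{ss'}\operatorname{cov}(Y_i,U_{ss'})^2=\sum w_{ss'}\frac{\|s-s'\|^2}{2g_{a_0}(\|s-s'\|)}\ \ge\ \frac{\delta^2}{2g_{a_0}(\delta)}. \tag{A.1}
$$

The variable $\zeta_1^2$ falls in an interval of length $x$ with probability at most $\sqrt x$. Conditioning on the other $\zeta_l$ proves the bound. For $\nu>1$, (1) gives $g_{a_0}(\delta)\le\Gamma(\nu-1)a_0^{2-2\nu}\delta^2/4$, and inconsistency follows. $\square$

## APPENDIX B: TWO LEMMAS

The covariance corresponding to $g_t$ is $2(r/2t)^\nu K_\nu(tr)$, with $K_\nu$ the modified Bessel function. Its series gives, as $t\downarrow0$,

$$
g_t=b(t)\,q+\beta(t)\{p+\rho(t)\}. \tag{B.1}
$$

The terms are as follows.

- $b(t)=\Gamma(\nu-1)t^{2-2\nu}/4$ for $\nu\ne1$, which is negative for $\nu<1$. For $\nu=1$, $b(t)=\frac12\log(1/t)+\text{const}$.
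- $\beta(t)$ equals $1$, $\log(1/t)$, or $t^{4-2\nu}$, according as $\nu<2$, $\nu=2$, or $\nu>2$.
- $\|\rho(t)\|+t\|\rho'(t)\|$ is $O(t^2)$ for $\nu<1$, $O(t^2\log(1/t))$ for $\nu=1$, $O(t^{4-2\nu})$ for $1<\nu<2$, and $o(1)$ for $\nu\ge2$.

Write $t_0=a_0\delta$ and $\hat t=\hat a\delta$, and let $\hat\mu$ be the fitted vector in (3). The first lemma is deterministic. It transfers to convergence in probability by taking subsequences.

**Lemma 1.** Suppose $y/y_1\to z_0$. Then $\hat\mu_j/y_j\to1$ and $\hat t\to0$. When $\hat t>0$,

$$
|\ell(y)-\hat c\,\beta(\hat t)|+|\ell^*(y)-\hat c\,b(\hat t)|\le C\hat c\,\beta(\hat t)\|\rho(\hat t)\|+o(1)\|\Pi y\|. \tag{B.2}
$$

When $\hat t=0$ and $\nu\ge1$, we have $\ell(y)\le0$. When $\hat t=0$ and $\nu<1$, we have $\ell^*(y)\ge0$ and $\hat c=\ell(y)+\kappa\,\ell^*(y)$, where $\kappa=\sum_jW_jq_j/p_j>0$.

*Proof.* Since $D(y,\hat\mu)\le D(y,y_1z_0)\to0$, we get $\hat\mu_j/y_j\to1$ and $z_{\hat t}\to z_0$. For $0<t<\infty$, both $g_t(r)/r^2$ and $g_t(r)/r^{2\nu}=g_{tr}(1)$ are strictly decreasing in $r$. Thus $z_t\ne z_0$ for all $t\in(0,\infty]$, and compactness gives $\hat t\to0$.

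Next, the tangent plane $\operatorname{span}(g_t,\partial_tg_t)$ converges to $\operatorname{span}(p,q)$. For $\nu<1$, this follows from $g_t\to p$ and $\partial_tg_t/b'(t)\to q$. For $\nu\ge1$, put $\xi=\beta/b$, which decreases to zero as $t\downarrow0$. Then

$$
g_t/b=q+\xi(p+\rho)\to q,\qquad \partial_t(g_t/b)/\xi'=p+\rho+(\xi/\xi')\rho'\to p.
$$

The last step holds because $\xi/\xi'$ is $O(t)$ for $\nu>1$ and $O(t\log(1/t))$ for $\nu=1$.

If $0<\hat t<\infty$, the score equations say that $\sum_jW_j(y_j-\hat\mu_j)f_j/z_{\hat t}(r_j)^2=0$ for every $f$ in the tangent plane. So $y-\hat\mu$ is orthogonal to a plane that converges to $\operatorname{span}(p,q)$. Its component in $\operatorname{span}(p,q)$ is therefore $o(1)\|\Pi(y-\hat\mu)\|$. Substituting (B.1) for $\hat\mu/\hat c$ gives (B.2).

If $\hat t=0$ and $\nu\ge1$, then $\hat\mu$ is the orthogonal projection of $y$ on $q$. The model leaves this ray in direction $p$, so optimality gives $\langle y-\hat\mu,p\rangle\le0$. This is equivalent to $\ell(y)\le0$. If $\nu<1$, then $\hat\mu=\hat c\,p$ is the projection on $p$ and the model leaves in direction $-q$. This gives the last two assertions. $\square$

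**Lemma 2.** Let $e=y-c_0g_{t_0}$. For every $\nu>0$,

$$
E\|e\|^2=O(\varepsilon_2^2),\qquad e-e_1q=O_P(\varepsilon_k).
$$

If $k=4$ and $\nu<2-d/4$, then $\sqrt n\,\ell(e)\to\mathcal N(0,c_0^2V)$ in distribution.

*Proof.* Index the sites by integer vectors, and let $X$ be $\delta^{-\nu}Z$ in these coordinates. Its covariance at lag $x$ is $c_0\int e^{-\|x\|^2/(4v)}v^{\nu-1}e^{-t_0^2v}dv$. An *increment of order $i$* is a fixed finite linear combination of translates of $X$ that annihilates polynomials of degree less than $i$.

*Step 1: covariances.* By Taylor's theorem, a filter of order $l$ applied to $e^{-\|x\|^2/(4v)}$ is bounded by

$$
C\min(1,v^{-l/2})\exp\{-(\|x\|-C)_+^2/(8v)\}.
$$

Put $[x]=1+\|x\|$, so that $[x]\le2m$ within the grid. Integrating over $v$ shows that increments of orders $i$ and $j$ at lag $x$ have covariance bounded in absolute value by $CH_{i+j}(x)$, where

$$
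H_l(x)=\begin{cases}[x]^{2\nu-l},&l>2\nu,\\ \log(4m/[x]),&l=2\nu,\\ m^{2\nu-l},&l<2\nu.\end{cases}
$$

In all cases $H_3^2\le CH_2H_4$.

*Step 2: variances.* A *sum of type $(i,j)$* is $n^{-1}$ times the sum, over a box of side at most $m$, of a centered product of increments of orders $i$ and $j$. We call it a volume sum if the box has dimension $d'=d$, and a face sum if $d'=d-1$. For $i,j\in\{1,2\}$, Isserlis' formula bounds its variance by

$$
Cm^{d'-2d}\sum_{x\in\mathbb Z^{d'},\,[x]\le2m}H_{2i}(x)H_{2j}(x).
$$

Evaluating this sum gives four variance bounds.

1. A volume sum of type $(1,1)$ has variance $O(\varepsilon_2^2)$.
2. A volume sum of type $(2,2)$ has variance $O(\varepsilon_4^2)$.
3. A face sum of type $(1,1)$ has variance $O(\delta^{6-4\nu})$ if $4-4\nu<d-1$, and $O(n^{-1}\delta\log m)$ otherwise.
4. A face sum of type $(1,2)$ has variance $O(\delta^{8-4\nu})$ if $4-2\nu<d-1$, and $O(n^{-1}\delta H_2(0)\log m)$ otherwise. The latter is $o(n^{-1})$ unless $(d,\nu)=(2,3/2)$, when it is $O(\log n/n)$. The variance is therefore always $O(\varepsilon_4^2)$, and it is $o(n^{-1})$ for $\nu<2-d/4$.

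The first bound proves the first assertion.

*Step 3: cancellation for $k=4$.* Fix $\lambda\in\mathbb R^J$ with $\sum_j\lambda_jr_j^2=0$, and set $\lambda_h=\lambda_j/|\mathcal M_j|$ for $h\in\mathcal M_j$. Each shell is invariant under signed permutations of the coordinates, so $\sum_h\lambda_hhh'=0$.

Let $u_i$ be the coordinate vectors, and put

$$
G_i(s)=\tfrac12\{X(s+u_i)-X(s-u_i)\},\qquad A_h(s)=\tfrac12\{X(s+h)+X(s-h)\}-X(s).
$$

Define $B_h$ by $X(s+h)-X(s)=h'G(s)+A_h(s)+B_h(s)$. Then $A_h$ has order 2 and is even in $h$, while $B_h$ has order 3 and is odd in $h$. Consequently,

$$
\sum_h\lambda_h\{X(s+h)-X(s)\}^2=\sum_h\lambda_h\{A_h^2+B_h^2+2(h'G)B_h\}(s). \tag{B.3}
$$

An increment of order 3 is a sum of terms $B(s+u_i)-B(s)$ with $B$ of order 2. To see this, multiply its generating Laurent polynomial by a monomial and expand about $(1,\dots,1)$. For such a term,

$$
G_j(s)\{B(s+u_i)-B(s)\}=\{G_j(s)B(s+u_i)-G_j(s-u_i)B(s)\}-\{G_j(s)-G_j(s-u_i)\}B(s).
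$$

The first expression on the right telescopes when summed over $s$. The second is a product of two increments of order 2.

Averaging (B.3) over the interior thus writes $\lambda'e$ as a combination, with bounded coefficients, of finitely many volume sums of type $(2,2)$ and face sums of type $(1,2)$. Hence $\lambda'e=O_P(\varepsilon_4)$. In particular, this applies to each $e_j-r_j^2e_1$.

*Step 4: $k=3$.* For each lag, the additional pairs fill a bounded number of boxes of dimension $d-1$. The all-pairs $e_j$ is therefore $1+O(\delta)$ times the interior $e_j$, plus bounded multiples of face sums of type $(1,1)$. The two versions differ by $O_P(\delta^{3-2\nu})+o_P(n^{-1/2})$. Since $\varepsilon_4=O(\varepsilon_3)$, the second assertion follows.

*Step 5: normality.* Let $k=4$, $\nu<2-d/4$, and $\lambda=(\ell_j)$. The face sums are $o_P(n^{-1/2})$. By polarization, the volume part is the centered average of a finite sum $\sum_\alpha\pm A_\alpha(s)^2$, with each $A_\alpha$ of order 2. It has the form $\sum_l\omega_l(\zeta_l^2-1)$. Bounding the covariance matrix of the increments by its absolute row sums gives

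$$
\max_l|\omega_l|\le Cn^{-1}\sum_{[x]\le2m}H_4(x)=o(n^{-1/2}).
$$

As $t_0\to0$, the covariances of the $A_\alpha$ converge to those computed from the lattice spectral density $c_0F_0$, where $F_0=\pi^{-d/2}\Gamma(\nu+d/2)F$. Their squares are dominated by the summable function $CH_4^2$. By Parseval's identity, $n$ times the variance converges to

$$
2(2\pi)^dc_0^2\int\Bigl(\sum_\alpha\pm|\widehat A_\alpha|^2\Bigr)^2F_0^2,
$$

where $\widehat A_\alpha$ is the transfer function.

The telescoping terms have mean zero for every stationary field, so $\sum_\alpha\pm|\widehat A_\alpha|^2=\psi$. Moreover, $\int\psi F_0=\lim_{t\to0}\ell(g_t)=1$. The limit is therefore $c_0^2V$, and Lyapunov's theorem completes the proof. $\square$

## APPENDIX C: PROOF OF PROPOSITIONS 2 AND 3

### C.1 Consistency and Upper Bounds

Lemma 2 gives $y\to c_0p$ in probability for $\nu<1$. For $\nu\ge1$,

$$
y/b(t_0)\to c_0Tq\quad\text{in probability}, \tag{C.1}
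$$

where we put $T=1$ if $\nu=1$. This follows from Lemma 2 for $\nu=1$, and from convergence of Riemann sums for $\nu>1$. Hence Lemma 1 always applies. Since $\ell$ and $\Pi$ annihilate $q$, we also have

$$
|\ell(y)-c_0\beta(t_0)|+\|\Pi y\|=O\bigl(\beta(t_0)\|\rho(t_0)\|\bigr)+O_P(\varepsilon_k). \tag{C.2}
$$

For $\nu<1$, we have $\hat c\,g_{\hat t}\to c_0p$ and $\hat t\to0$, so $\hat c\to c_0$.

Now suppose that $1\le\nu<k/2$, or that $(\nu,k)=(2,4)$. The right side of (C.2) is then $o_P(\beta(t_0))$. So $\ell(y)>0$, and hence $\hat t>0$, with probability tending to one. From (B.2), (C.1), and $\hat\mu_1/y_1\to1$,

$$
\hat c\,\beta(\hat t)/\beta(t_0)\to c_0,\qquad \hat c\,b(\hat t)/b(t_0)\to c_0T. \tag{C.3}
$$

For $\nu<2$, the first limit is consistency. For $\nu=2$, dividing the two limits gives

$$
\frac{\hat t^2\log(1/\hat t)}{t_0^2\log(1/t_0)}\to\frac1T.
$$

Thus $\log\hat t/\log t_0\to1$, and consistency follows again. The second limit in (C.3) now gives Proposition 2(c).

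For $1<\nu<k/2$, it follows that $\rho(\hat t)=O_P(\delta^{4-2\nu})$. For $\nu=1$, (C.3) gives $\log\hat t/\log t_0\to1$, so $\rho(\hat t)=o_P(\delta^{7/4})=o_P(n^{-1/2})$. The same bounds hold for $\rho(t_0)$. Substituting them in (B.2) and (C.2), and applying Lemma 2, proves Proposition 3(a) and (b).

### C.2 A Test Function

Let $\nu\ge1$ and $\tau_n=\delta^{k-2\nu}$. Write $y[\varphi]$ for the vector $y$ computed from a function $\varphi$ in place of $Z$. We show that some $\varphi\in C_c^\infty(\mathbb R^d)$ satisfies

$$
\ell(y[\varphi])/\tau_n\to\Lambda\ne0. \tag{C.4}
$$

Polynomials are allowed, since they can be cut off outside the cube.

By (4), $\ell(f)$ is the slope in the $W$-weighted linear regression of $f/q$ on $p/q$. The regressor $p/q$ is strictly decreasing in $r$. The limiting weights correspond to the uniform distribution on $\mathcal M$.

For $k=4$, take $\varphi(s)=\|s\|^2$. Then $y[\varphi]$ is a multiple of $q$ plus $\tau_nr^4/2$. Since $\ell(r^4)<0$, (C.4) holds.

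For $k=3$, let $f^{(1)}_j$ and $f^{(2)}_j$ be the averages over $\mathcal M_j$ of $\|h\|^2\sum_i|h_i|$ and $\sum_i|h_i|^3$, respectively. Lag $h$ has $\prod_i(m-|h_i|)$ pairs. For a nonzero $\varphi$ supported inside the open cube, Taylor expansion and the symmetry of the shells give

$$
y[\varphi]=C_m\delta^{2-2\nu}\{q+\delta f^{(1)}+O(\delta^2)\},\qquad C_m\to\frac1{2d}\int\|\nabla\varphi\|^2>0.
$$

For $\varphi(s)=\sum_i(s_i-\frac12)^2$, a pair with midpoint $x$ has difference $2\delta\sum_ih_i(x_i-\frac12)$. Over the pairs at lag $h$, the $x_i-\frac12$ are uncorrelated and centered, with variances $\delta^2\{(m-|h_i|)^2-1\}/12$. Therefore

$$
y[\varphi]=\tfrac16\delta^{2-2\nu}\{q-2\delta f^{(2)}+O(\delta^2)\}.
$$

One of these two functions satisfies (C.4), provided the limit of $\ell(f^{(1)}+\frac{16}9f^{(2)})$ is nonzero. The vector $(f^{(1)}+\frac{16}9f^{(2)})/q$ consists of the shell averages of

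$$
N(h)=\|h\|\Bigl\{\tfrac83+\sum_i\theta_i\bigl(1-\tfrac43\theta_i\bigr)^2\Bigr\},\qquad \theta_i=|h_i|/\|h\|.
$$

Each summand lies in $[0,1/9]$, so $\frac83\|h\|\le N(h)\le3\|h\|$.

Fix $j\ge2$ and consider the lattice ball $\{\|h\|<r_j\}$, including the origin. A lattice line parallel to the first axis that meets this ball does so in a segment $|h_1|\le L$, with $L^2+1\le r_j^2-\sum_{i>1}h_i^2$. The mean of $h_1^2$ on the segment is $L(L+1)/3$. This is at most $\frac25(L^2+1)$, because $(L-2)(L-3)\ge0$ for integer $L$.

Averaging over lines and using symmetry shows that the mean of $\|h\|^2$ on the ball is at most $2d\,r_j^2/(2d+3)$. The ball has at least $2d+1$ points. After removal of the origin, the mean is therefore at most

$$
\frac{2d+1}{2d+3}\,r_j^2\le\tfrac79r_j^2<\bigl(\tfrac89r_j\bigr)^2.
$$

So the mean of $N$ over the shells before $j$ is less than $\frac83r_j$, while its mean on shell $j$ is at least $\frac83r_j$.

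The running means of $N$ thus increase strictly. Hence $N$ has positive covariance with each indicator $1\{\|h\|>r_j\}$, $j<J$, and negative covariance with the strictly decreasing function $p/q$. This proves (C.4).

### C.3 Inconsistency and Sharpness

We derive a contradiction from each of two suppositions, made along a subsequence.

- (i) Either $k=3$ and $\nu\ge3/2$, or $k=4$ and $\nu>2$; and $\hat c\to c_0$ in probability.
- (ii) The assumptions of Proposition 3(c) hold, and $\hat c-c_0=o_P(\tau_n)$.

In both cases $\hat t>0$ with probability tending to one, and (C.2) gives $\Pi y=O_P(\tau_n)$. If $\nu>1$, then (C.1) and Lemma 1 give $\hat t/t_0\to T^{-1/(2\nu-2)}$.

Put $\alpha=(\nu-2)/(\nu-1)$ for $\nu>1$, and $\alpha=0$ for $\nu=1$. Note that $\alpha<1$. The orders listed after (B.1), with the bound of Section C.1 for $\nu=1$, show that $\beta(\hat t)/\tau_n$ in case (i) and $\|\rho(\hat t)\|/\tau_n$ in case (ii) are at most $C(1+T^\alpha)+o_P(1)$. Thus (B.2) yields

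$$
|\ell(y)-c_*|/\tau_n\le C(1+T^\alpha)+o_P(1), \tag{C.5}
$$

with $c_*=0$ in case (i) and $c_*=c_0$ in case (ii).

Convergence in probability is preserved under equivalent laws. Hence (C.5) also holds for $Z\pm x\varphi$, for every fixed $x$ and the function $\varphi$ of (C.4). Since $y$ is quadratic in the field,

$$
y[Z+x\varphi]+y[Z-x\varphi]-2y[Z]=2x^2y[\varphi].
$$

Apply $\ell$, divide by $\tau_n$, and let $n\to\infty$. Almost surely, for every integer $x$,

$$
2x^2|\Lambda|\le C\bigl\{4+T[Z+x\varphi]^\alpha+T[Z-x\varphi]^\alpha+2T[Z]^\alpha\bigr\}.
$$

For $\nu=1$ the right side is constant. For $\nu>1$, $T[Z\pm x\varphi]$ grows like $x^2$, so the right side is $o(x^2)$. This contradiction proves the necessity in Proposition 2(a) and (b), and Proposition 3(c). $\square$

## APPENDIX D: PROOF OF PROPOSITION 4

Put $S_n=c_0b(t_0)+e_1$. By (B.1) and Lemma 2,

$$
S_n=O_P(\varepsilon_2),\qquad \ell^*(y)=S_n+o_P(\varepsilon_2),\qquad |\ell(y)-c_0|+\|\Pi y\|=O_P(\varepsilon_k).
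$$

On $\{\hat t>0\}$, (B.2) and $\rho=o(|b|)$ give

$$
c_0b(\hat t)\{1+o_P(1)\}=S_n+o_P(\varepsilon_2).
$$

Since $b<0$, we have $S_n\le o_P(\varepsilon_2)$ on this event. We also get $\hat t^2=O_P(\varepsilon_2^{1/(1-\nu)})=o_P(n^{-1/2})$. So (B.2) gives $\hat c-c_0=O_P(\varepsilon_k)$ there.

On $\{\hat t=0\}$, Lemma 1 gives $S_n\ge-o_P(\varepsilon_2)$ and $\hat c-c_0=\kappa S_n+o_P(\varepsilon_2)$. For the known range,

$$
\tilde c-c_0=\sum_jW_je_j/g_{t_0}(r_j)=\kappa e_1+o_P(\varepsilon_2).
$$

It remains to show that $|S_n|/\varepsilon_2$ and $|e_1|/\varepsilon_2$ are bounded away from zero in probability, and that $P(S_n>0)$ behaves as claimed in (a). Write $e_1=\sum_l\omega_l(\zeta_l^2-1)$ with $\omega_1\ge\omega_2\ge\dots\ge0$.

*Case $\nu>1-d/4$.* Inequality (A.1) gives $\omega_1\ge\varepsilon_2/C$. Conditioning as in Appendix A gives the bounds away from zero.

The variable $S_n-\omega_1\zeta_1^2$ is $O_P(\varepsilon_2)$ and independent of $\zeta_1$. Hence $P(S_n>0)$ is bounded below. For the other sign, $Ee_1=0$ and $Ee_1^4\le15(Ee_1^2)^2$, so Hölder's inequality gives

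$$
P(S_n<0)\ge P(e_1<0)\ge\frac{(E|e_1|)^2}{4Ee_1^2}\ge\frac1{60}.
$$

*Case $\nu=1-d/4$.* Here $b(t_0)=O(n^{-1/2})$, and the row-sum bound gives $\omega_1\le Cn^{-1}\sum_xH_2(x)=O(n^{-1/2})$.

The variance of $e_1$ is a sum of squared covariances of differences, times a factor of order $n^{-2}$. We retain only the differences in direction $u_1$. Their covariance at lag $x$ is the second difference of $c_0g_{t_0}(\|x\|)$ in that direction. Regarding $g_t$ as a radial function, scaling gives

$$
\partial_1^2g_{t_0}(x)=\|x\|^{2\nu-2}(\partial_1^2g_{t_0\|x\|})(x/\|x\|).
$$

The last factor is continuous and positive near $(t_0\|x\|,x/\|x\|)=(0,u_2)$. The squared covariance is therefore at least $\|x\|^{-d}/C$ for $x$ in a fixed cone with $C\le\|x\|\le m/C$. Each such lag occurs at least $n/2$ times.

Hence $\operatorname{var}e_1\asymp\log n/n=\varepsilon_2^2$. By Lyapunov's theorem, both $e_1$ and $S_n$, divided by $(\operatorname{var}e_1)^{1/2}$, converge in distribution to $\mathcal N(0,1)$. $\square$

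## APPENDIX E: PROOF OF PROPOSITION 5

Define $y$ using $\nu_0$. The model in (3) becomes $\mu=\phi\,g_{\nu,t}$, with $\phi=c\,\delta^{2\nu-2\nu_0}$. Put $Lf=f-f_1q$ and

$$
\pi_\nu(r)=-\Gamma(-\nu)4^{-\nu}(r^{2\nu}-r^2),
$$

extended analytically across $\nu=1$. Applying $L$ to $1-e^{-r^2/(4v)}$ gives $O(\min(1,v^{-2}))$. Hence, by (1) and (B.1),

$$
\|Lg_{\nu,t}-\pi_\nu\|\le C\int_0^\infty\min(1,v^{-2})\min(1,t^2v)\,v^{\nu-1}dv. \tag{E.1}
$$

This bound is $O(t^\eta)$ uniformly on $I$, for some $\eta>0$. It is $O(t^{4-2\nu})$ uniformly near $\nu_0$. The shape $q+Lg_{\nu,t}/g_{\nu,t}(1)$ extends continuously to $I\times[0,\infty]$, so a minimizer exists. This shape equals $q$ only if $t=0$.

Choose $t^*$ so that $\mu^*=c_0g_{\nu_0,t^*}$ has $\mu_1^*=y_1$. By (C.1), $t^*=O_P(\delta)$. Lemma 2 and (E.1) then give $y-\mu^*=L(y-\mu^*)=O_P(\varepsilon_k)$.

When $D(y,\mu)$ is small, it is comparable to $\|y-\mu\|^2/y_1^2$. So $D(y,\hat\mu)\le D(y,\mu^*)$ implies $y-\hat\mu=O_P(\varepsilon_k)$. It follows that $\hat t\to0$ and

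$$
L\hat\mu=c_0\pi_{\nu_0}+O_P(\varepsilon_k).
$$

In particular, the boundary fits proportional to $q$ have vanishing probability.

Since $R\ge2$, there are at least three shells. Put $x_j=2\log r_j$. The ratio $\pi_\nu(r_3)/\pi_\nu(r_2)$ is proportional to

$$
\int_0^{x_3}e^{(\nu-1)x}dx\Big/\int_0^{x_2}e^{(\nu-1)x}dx.
$$

Its logarithmic derivative in $\nu$ is the difference of the tilted means on $[0,x_3]$ and $[0,x_2]$, which is positive. Thus $(\phi,\nu)$ is a locally Lipschitz function of $\phi\pi_\nu$, and

$$
|\hat\nu-\nu_0|+|\hat\phi-c_0|=O_P\bigl(\varepsilon_k+\|Lg_{\hat\nu,\hat t}-\pi_{\hat\nu}\|\bigr). \tag{E.2}
$$

By (E.1), $\hat\nu$ and $\hat\phi$ are consistent.

For $\nu>1$ we have $g_{\nu,t}(1)\le\Gamma(\nu-1)t^{2-2\nu}/4$. Together with $\hat\mu_1/y_1\to1$ and (C.1), this gives $\hat t^{\,2\hat\nu-2}=O_P(\delta^{2\nu_0-2})$. A first consequence is $\hat t=O_P(\delta^{1/2})$. Then (E.1) and (E.2) give $(\hat\nu-\nu_0)\log\delta\to0$, which improves the bound to $\hat t=O_P(\delta)$.

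The remainder in (E.2) is now $O_P(\delta^{4-2\nu_0})=O_P(\varepsilon_k)$. This proves the rate for $\hat\nu$ and $\hat\phi$. The rate for $\hat c=\hat\phi\,\delta^{2\nu_0-2\hat\nu}$ follows. $\square$
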